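# Limits of Error-Free Order Predictions for Scheduling with Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization for $n$ jobs with precedence constraints, given an order-based prediction. This prediction lists the jobs of an optimal schedule machine by machine, without separators, and displaces each job by at most $k$ positions. When the number $m$ of machines is part of the input, exact recovery is known to be NP-hard for $k=2$. We show that in this setting even a prediction with no error leaves the problem hard to approximate. Unless P = NP, for $k=0$ no polynomial-time algorithm finds a $(\log n)^{1-\varepsilon}$-approximate schedule on unrelated machines, for any fixed $\varepsilon>0$, and there is no polynomial-time approximation scheme on identical machines. We also determine when the known pseudopolynomial algorithm for fixed $m$ can be made polynomial. Exact recovery takes polynomial time for $m=2$ and $k=O(\log n)$, and is weakly NP-hard for every $m\ge3$ and $k\ge1$.

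## 1 Introduction

A prediction about an optimal solution can make an NP-hard problem tractable even when the prediction is noisy. Building on noisy sorting [3], this was shown in [2] for several permutation problems, including single-machine scheduling with precedence constraints. On unrelated machines without precedence constraints, predicted assignments yield improved approximation guarantees [4, 5]. Schieber, Shachnai and Tamir [6] study error-free advice about long jobs in the same setting, and prove both improved ratios and constant-factor lower bounds.

Bampis, Escoffier, Fotakis, Mitropoulos and Xefteris [1] compare several encodings of a parallel schedule. They find that one of them tolerates noise well: the *order-based encoding*, which concatenates the job sequences of the machines. Suppose every job is displaced by at most $k=O(\log n)$ positions. Without precedence constraints, they recover an optimal schedule in polynomial time, even on an unbounded number of unrelated machines. With precedence constraints, they give a pseudopolynomial algorithm for fixed $m$ [1, Theorem 14], and prove NP-hardness for $k=2$ when $m$ is part of the input [1, Theorem 15].

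These results leave three natural routes to improvement. One could ask for a more accurate prediction, settle for an approximate schedule, or try to remove the pseudopolynomial factor. The hard instances of [1] do not block the first route. Their optimal schedules have no idle time in the satisfiable case, so an exact order reveals the whole schedule. In this work we bound the progress that is possible along each route.

**Our Contribution.** First, we consider unrelated machines and an *exact* prediction, that is, $k=0$. The algorithm knows the processing order on every machine and lacks only the positions at which one machine's sequence ends and the next begins. We prove that finding a $(\log n)^{1-\varepsilon}$-approximate schedule is still NP-hard, even if each job is eligible on at most two machines. The missing boundaries are the cause: if the machine of every job is also given, the problem is easy for $k=0$ and has an $O(k)$-approximation for $k\ge1$.

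Hardness of this order is known *without* predictions. Mastrolilli and Svensson [8] proved a nearly logarithmic bound for job shops under a quasi-polynomial-time assumption, and Ma et al. [9] recently proved an $\Omega(\log m)$ bound for flow shops assuming only P ≠ NP. Guruswami, Ren and Tang [10] rule out every constant factor for unit jobs with prescribed machines. In all of these instances each job has a prescribed machine, so an exact order solves them by a longest-path computation.

We borrow the idea of jobs working at different frequencies from Feige and Scheideler [7], and its combination with graph coloring from [8]. Expander walks and an entropy estimate also appear in [9]. Our new ingredient is a pair of machines on which both resolutions of a conflict have the same encoding.

Second, we consider identical machines, where list scheduling gives ratio $2$ [11] and ratios below $4/3$ are NP-hard without predictions [12]. We show that an exact prediction does not allow a polynomial-time approximation scheme (PTAS), unless P = NP, even for processing times bounded by a constant. The inapproximability constant is very close to $1$, but the result lowers the displacement needed for hardness from $2$ to $0$.

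Both lower bounds also apply to any prediction that can be generated efficiently from the exact order. This includes the independent noisy comparisons that motivate the model in [1], provided we assume NP ⊄ BPP. Hardness under adversarial displacement does not have this consequence.

Finally, we consider a fixed number of machines. The pseudopolynomial factor can be removed for two machines. For three machines it is unavoidable already at $k=1$, unless P = NP. This parallels the threshold between two and three jobs in job shops [13, 14].

| Machines | $k=0$ | $k\ge1$ |
|---|---|---|
| Two | Polynomial | Polynomial if $k=O(\log n)$, Thm. 9 |
| Fixed $m\ge3$ | Polynomial | Weakly NP-hard, Thm. 8; pseudopolynomial if $k=O(\log n)$ [1] |
| Identical, $m$ in the input | No PTAS, Thm. 6 | No PTAS |
| Unrelated, $m$ in the input | No $(\log n)^{1-\varepsilon}$-approximation, Thm. 3 | No $(\log n)^{1-\varepsilon}$-approximation |

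*Table 1: Makespan with precedence constraints and displacement at most $k$. Lower bounds assume P ≠ NP.*

Section 2 defines the model. Sections 3 and 4 treat exact predictions on unrelated and identical machines. Section 5 treats a fixed number of machines, and Section 6 concludes. One standard amplification argument is deferred to the appendix.

## 2 Preliminaries

In $P\mid\mathrm{prec}\mid C_{\max}$, we schedule $n$ jobs non-preemptively on $m$ identical machines to minimize the makespan. A constraint $j\to j'$ means that $j$ must complete before $j'$ starts. We write $Pm$ when $m$ is fixed, and $R$ for unrelated machines, where processing times depend on the machine. A job is *eligible* on the machines where its processing time is finite. We write $\alpha(G)$ for the independence number of a graph $G$.

**Definition 1 (Order-based encoding [1]).** The *encoding* of a schedule lists the jobs of machine $1$ in processing order, then those of machine $2$, and so on. It contains no separators, and machines may be empty.

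**Definition 2 (Scheduling with a $k$-perturbed encoding [1]).** The input is an instance and an ordering $\sigma$ of its jobs. It is promised that some optimal schedule has an encoding $\sigma^*$ in which every job is at most $k$ positions from its position in $\sigma$. The task is to output a schedule. For $k=0$ we call $\sigma$ *exact*.

Given an exact $\sigma$ and the $m-1$ separators, we can add a constraint between consecutive jobs on each machine and start every job as early as possible. This gives an optimal schedule. For fixed $m$, trying all separators therefore solves the case $k=0$ in polynomial time.

In Sections 3 and 4 we map a formula to an instance, an ordering $\sigma$ and a threshold. If the formula is satisfiable, then $\sigma$ is exact. Otherwise, no feasible schedule meets the threshold, whether or not it agrees with $\sigma$. An algorithm that meets the threshold on exact predictions then decides satisfiability: we run it for its polynomial time bound and check its output. Nothing is required of the algorithm when the promise fails.

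## 3 Exact order-based predictions: Unrelated machines

In this section we prove our main lower bound, and then show that it disappears once the machine assignment is supplied.

### 3.1 Nearly logarithmic hardness of approximation

**Theorem 3.** *Fix $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm finds a $(\log n)^{1-\varepsilon}$-approximate schedule for $R\mid\mathrm{prec}\mid C_{\max}$ from an exact order-based encoding. This holds even if each job has one polynomially bounded processing time and at most two eligible machines.*

We reduce from the following coloring problem. The lemma follows from a theorem of Khot [15] and is proved in Appendix A.

**Lemma 4.** *For every $\varepsilon>0$ there are a constant $q$ and a polynomial-time reduction with the following property. It maps a 3-SAT formula $\Phi$ of sufficiently large length $N$ to a graph $G=(V,E)$ without isolated vertices and an integer $K\le q(4C)^\varepsilon$, where $C=\lfloor\log N/(\log\log N)^2\rfloor$. If $\Phi$ is satisfiable, then $G$ is $K$-colorable. Otherwise, $\alpha(G)\le |V|/(4C)$.*

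Intuitively, each vertex runs one process at each of many time scales. A long job of a coarse process halts a finer process of a neighboring vertex. A coloring lets all processes of a vertex run together. Without large independent sets, however, a vertex can use only a few of its scales at a time.

*Proof of Theorem 3.* Let $G$, $K$ and $C$ be as in Lemma 4.

**Construction.** Set
$$r=4C,\qquad F=\lfloor16C(1+4\ln 2C)\rfloor+1,\qquad L=4r^{F-1}.$$
For every $v\in V$ and every *scale* $f\in\{0,\dots,F-1\}$, create a *process* $(v,f)$ consisting of $2r^f$ *rounds*. All jobs of this process have length $\ell_f=2r^{F-f-1}$. Note that $2r^f\ell_f=L$.

A *conflict* is a tuple $e=(u,f,v,g)$ with $uv\in E$ and $f<g$, where both orientations of each edge are used. Each conflict has two machines $M_e$ and $M'_e$ of its own, and contributes the following jobs:

- Every round of $(u,f)$ contains a *blocker*, eligible on $M_e$ and $M'_e$.
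- Every round of $(v,g)$ contains two *probes*, one eligible only on $M_e$ and one only on $M'_e$.

Since $G$ has no isolated vertices, every round contains a job. Within a process, all jobs of a round precede all jobs of the next round. Finally, we add one job of length $KL$, eligible only on a last machine of its own.

There are at most $6|V|^2F^2r^{F-1}+1$ jobs. Since $r^F=2^{O(C\log^2C)}=N^{O(1)}$, the construction takes polynomial time.

**The predicted order.** We number the machines conflict by conflict, with $M'_e$ directly after $M_e$. For each conflict $e$, the ordering $\sigma$ lists three blocks, each sorted by round:
$$(\text{probes of }M_e),\quad(\text{blockers of }e),\quad(\text{probes of }M'_e).$$
The job of length $KL$ comes last.

**If $G$ is $K$-colorable, then $\sigma$ is exact and the optimum is $KL$.** Let $\chi:V\to\{1,\dots,K\}$ be a proper coloring. Run each process $(v,f)$ during $[(\chi(v)-1)L,\chi(v)L]$, with its rounds back to back and the jobs of each round in parallel.

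Consider a conflict $e=(u,f,v,g)$. If $\chi(u)>\chi(v)$, put its blockers on $M_e$, where they follow all the probes. If $\chi(u)<\chi(v)$, put them on $M'_e$, where they come before all the probes. In both cases the schedule is feasible on these two machines, and their concatenated sequence is the one in $\sigma$. The makespan is $KL$, which is optimal because of the last job.

**If $\alpha(G)\le|V|/(4C)$, then every schedule has makespan greater than $CL$.** Suppose that a feasible schedule lies within $[0,CL]=[0,r^F]$. For $0\le h\le F$, divide this interval into $r^h$ equal closed *cells of level $h$*. A cell of level $h<F$ contains $r$ cells of level $h+1$, its *children*.

The *span* of a round is the smallest interval containing the execution of all its jobs. The spans of a process $(v,f)$ have disjoint interiors and length at least $\ell_f$. Call a round of $(v,f)$ *good* if its span lies in one cell of level $f$. At most $r^f-1$ spans cross a boundary between such cells, so at least half of the $2r^f$ rounds are good.

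For a cell $I$ of level at most $f$, define
$$\rho_{v,f}(I)=\frac{\ell_f\cdot\#\{\text{good rounds of }(v,f)\text{ inside }I\}}{|I|}\in[0,1].$$
If the level of $I$ is less than $f$, this value is the average of the values of its children.

Choose a uniformly random time in $[0,CL]$, and let $I_h$ be the cell of level $h$ containing it. Put
$$X_{v,f}=\rho_{v,f}(I_f),\qquad Y_{v,f}=\max_{u:\,uv\in E}X_{u,f}.$$
Both variables depend only on $I_f$. By our count of good rounds,
$$\frac1{2C}\le \mathbb E X_{v,f}=\rho_{v,f}(I_0)\le\frac1C.\tag{1}$$

*Step 1: coarse processes leave holes in fine ones.* Fix $v$, scales $f<g$, and a value $I$ of $I_f$. We claim that $\rho_{v,g}$ vanishes on at least a fraction $Y_{v,f}/2$ of the children of $I$.

Let $u$ attain the maximum defining $Y_{v,f}$. The process $(u,f)$ has $Y_{v,f}\,|I|/\ell_f=Y_{v,f}\,r/2$ good rounds inside $I$. Each contains a blocker of the conflict $(u,f,v,g)$. This blocker is twice as long as a child of $I$, so it runs throughout some child $J$, and different rounds give different children.

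No round of $(v,g)$ fits inside $J$, because one of its probes needs the machine occupied by the blocker. This holds whichever of the two machines the blocker uses. The claim follows.

*Step 2: a process can afford only a few holes.* Let $\psi(z)=z\ln z$, with $\psi(0)=0$. Suppose that some nonnegative numbers have mean $z>0$ and that a fraction $\beta$ of them are zero. By convexity, the mean of their $\psi$-values is at least
$$(1-\beta)\,\psi\!\left(\frac z{1-\beta}\right)=\psi(z)-z\ln(1-\beta)\ge\psi(z)+\beta z.$$
The resulting bound $\psi(z)+\beta z$ also holds when $z=0$.

Fix $(v,g)$ and write $Z_h=\rho_{v,g}(I_h)$ for $h\le g$. Then $Z_g=X_{v,g}$ and $\mathbb E[Z_g\mid I_f]=Z_f$. For $f<g$, Step 1 gives
$$\mathbb E\psi(Z_{f+1})-\mathbb E\psi(Z_f)\ge\tfrac12\mathbb E[Z_fY_{v,f}]=\tfrac12\mathbb E[X_{v,g}Y_{v,f}].$$
We sum over $f<g$. Since $\psi(Z_g)\le0$, and $-\psi(Z_0)\le\ln(2C)/C$ by (1), we obtain
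$$\sum_{f<g}\mathbb E[X_{v,g}Y_{v,f}]\le\frac{2\ln2C}{C}.\tag{2}$$

Now let $U_{v,f}=\min\{X_{v,f},Y_{v,f}\}$ and $S_v=\sum_fU_{v,f}$. Then
$$S_v^2\le\sum_fX_{v,f}+2\sum_{f<g}X_{v,g}Y_{v,f},$$
so (1) and (2) yield
$$\mathbb ES_v^2\le\frac FC\,(1+4\ln2C).\tag{3}$$

*Step 3: small independent sets make $S_v$ large.* Fix the random time, a scale $f$ and a number $\theta\in[0,1]$. The set $\{v:Y_{v,f}\le\theta<X_{v,f}\}$ is independent, since two adjacent members $u,v$ would satisfy $\theta<X_{u,f}\le Y_{v,f}\le\theta$. Integrating its size over $\theta$ gives
$$\sum_v(X_{v,f}-U_{v,f})\le\alpha(G)\le\frac{|V|}{4C}.$$
Together with (1), this shows that some vertex $v$ has $\mathbb ES_v\ge F/(4C)$. For this vertex, (3) implies
$$\frac{F^2}{16C^2}\le\frac FC\,(1+4\ln2C),$$
which contradicts the choice of $F$.

**The gap.** We have $\log n=O(\log N)$ and $K=O((\log N)^\varepsilon)$. Hence $(\log n)^{1-2\varepsilon}K<C$ for large $N$. On a satisfiable formula, a $(\log n)^{1-2\varepsilon}$-approximation returns a schedule of makespan at most $CL$. On an unsatisfiable formula, no such schedule exists. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

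Infinite processing times are only a convenience here, and can be replaced by $CL+1$.

### 3.2 Predictions that include the machine assignment

In the proof above, the prediction hides just one bit per conflict, namely the machine that receives the blockers. The next result shows that the lower bound depends on hiding the assignment.

**Proposition 5.** *Let $k\ge1$. Given a $k$-perturbed encoding of an optimal schedule and the machine of every job in that schedule, $R\mid\mathrm{prec}\mid C_{\max}$ has a polynomial-time $(8k-3)$-approximation.*

*Proof.* Let $p_j$ be the length of job $j$ on its given machine. Two jobs at distance at least $2k$ in $\sigma$ have the same relative order in $\sigma^*$. Whenever two such jobs share a machine, we add the corresponding precedence constraint. The optimal schedule respects these constraints, so every path in the enlarged precedence graph has total length at most the optimum.

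Call an unfinished job *available* once all its predecessors have completed. We simulate the following rule. Each machine runs its shortest available job, with ties broken by index. If a job of higher priority becomes available, the current run is aborted and later restarted from scratch. Replacing aborted runs by idle time gives a feasible schedule.

While $j$ is available, its machine is busy with runs of length at most $p_j$. Any other job available on that machine during this period is at distance less than $2k$ from $j$ in $\sigma$, so there are at most $4k-2$ such jobs. Each run ends with a completion or with the arrival of one of these jobs. Thus $j$ completes within $(8k-3)p_j$ time units of becoming available. Tracing back from the last job through last-completing predecessors proves the bound. ∎

## 4 Exact order-based predictions: Identical machines

On identical machines we can no longer force jobs to share a machine through eligibility. We cannot simply fill every machine either, since the loads would then reveal the separators. Instead, we repeat each gadget many times in $\sigma$. Almost all machines are then full, yet the separators can still select any cyclic shift of the gadget.

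**Theorem 6.** *There is an absolute constant $T$ such that the following is NP-hard. Given an instance of $P\mid\mathrm{prec}\mid C_{\max}$ with optimum $T$ and an exact order-based encoding, find a schedule of makespan less than $T+1$. This holds with at most $20$ distinct processing times, all positive integers, and with precedence chains of at most three jobs. In particular, exact encodings allow no PTAS unless P = NP.*

The proof will only count the jobs that run early, in the spirit of the reduction of Lenstra and Rinnooy Kan [12]. We therefore first rewrite 3-SAT so that counting suffices.

Let $\Phi$ have $\nu$ variables and $\mu$ clauses. We form a list of *quadruples*, each having four sets of literals as its *members*:

- For each clause $\ell_1\vee\ell_2\vee\ell_3$, we take the quadruple $\{\ell_1\}$, $\{\neg\ell_1,\ell_2\}$, $\{\neg\ell_1,\neg\ell_2,\ell_3\}$, $\{\ell_1,\neg\ell_1\}$.
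- For each pair of variables $x,y$, we take $3\mu+1$ copies of the quadruple $\{x,y\}$, $\{x,\neg y\}$, $\{\neg x,y\}$, $\{\neg x,\neg y\}$.

Let $Q=\mu+(3\mu+1)\binom\nu2$ be the number of quadruples.

**Lemma 7.** *The true literals of a satisfying assignment contain a member of every quadruple. Conversely, if a set $A$ of at most $\nu$ literals contains at least $Q$ members, counted with multiplicity, then $\Phi$ is satisfiable.*

*Proof.* The true literals of an assignment contain exactly one member of each pair quadruple. They contain one member of a clause quadruple if the clause is satisfied, and none otherwise. It therefore suffices to show that $A$, after being enlarged to size $\nu$, is an assignment.

Let $n_x\in\{0,1,2\}$ count the literals of variable $x$ in $A$. If some $n_x\ne1$, then $\sum_xn_x^2\ge\nu+2$, and so $\sum_{x<y}n_xn_y\le\binom\nu2-1$. In that case $A$ contains at most $(3\mu+1)(\binom\nu2-1)+4\mu=Q-1$ members, a contradiction. ∎

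*Proof of Theorem 6.* We use rational processing times with target makespan $64$, and scale them to integers at the end.

**Construction.** There are four *templates*. Each is a cyclic list of *positions* whose nominal lengths sum to $64$.

| Template | Positions | Nominal lengths | One gadget for each |
|---|---|---|---|
| Literal | $a,a',d,d'$ | $2,46,11,5$ | literal |
| Delay | $c_1,c_2,c_3,z$ | $12,1,3,48$ | literal |
| Variable | $u,w,u',w'$ | $30,2,30,2$ | variable |
| Choice | $h_1,b_1,\dots,h_4,b_4$ | $3,13,\dots,3,13$ | quadruple |

Sixteen positions are not last in their template. We add the amounts $10^{-3},10^{-6},\dots,10^{-48}$ to their lengths, one amount each. We then shorten the last position of each template so that its total is again $64$. Write $|x|$ for the resulting length of position $x$. All lengths are at least $1$ and are multiples of $\xi=10^{-48}$. Every sum of distinct positions of a template is within $0.01$ of its nominal value.

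Let $\Gamma=5\nu+Q$ be the number of gadgets, and set $W=10^{52}\Gamma$. For each position of its template, a gadget has a *class* of $W$ jobs of that length. There are $m=\Gamma(W+1)$ machines.

**Precedence constraints.** An arrow between two classes means that every job of the first precedes every job of the second. We name the classes of literal and delay gadgets by their literal $\ell$. In the gadget of a variable $x$, the classes at positions $w$ and $w'$ are called $w(x)$ and $w(\neg x)$. For every literal $\ell$ we impose
$$d(\ell)\to c_2(\ell)\to w(\ell),\qquad c_1(\ell)\to c_2(\ell)\to c_3(\ell).$$
In the gadget of a quadruple, we impose $a(\ell)\to b_i$ for every literal $\ell$ in its $i$-th member.

**The predicted order.** The ordering $\sigma$ goes through the gadgets one after another. For each gadget it lists the positions of the template $W$ times over, using a new job of the corresponding class each time.

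**The structure of short schedules.** Consider any schedule of makespan at most $64$, and call a machine *full* if its load is exactly $64$. The total idle time is $64\Gamma$, and a machine that is not full is idle for at least $\xi$. Hence at most $64\Gamma/\xi<m$ machines are not full. Each machine runs at most $64$ jobs, so fewer than $W$ jobs run on machines that are not full. In particular, every class has a job on a full machine, and the optimum is at least $64$.

The load of a full machine is an integer plus $\sum_{i=1}^{16}e_i10^{-3i}$. Here $e_i$ is the number of its jobs at the $i$-th lengthened position, minus the number at the last position of the same template. Since $|e_i|\le64$ and the load is an integer, all $e_i$ vanish. Thus a full machine runs exactly one job for each position of a single template, without idle time. These jobs may come from different gadgets and may run in any order that respects the constraints.

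A template with $\gamma$ gadgets has more than $(\gamma-1)W$ full machines, and each class has $W$ jobs. This gives the following counting rule.

> (∗) If we select one job on each full machine of a template with $\gamma$ gadgets, the selected jobs belong to at least $\gamma$ classes.

**If $\Phi$ is satisfiable, then $\sigma$ is exact and the optimum is $64$.** Fix a satisfying assignment. We choose a starting position for each gadget:

- For a true literal, the literal gadget starts at $a$ and the delay gadget starts at $z$.
- For a false literal, they start at $d$ and $c_1$, respectively.
- A variable gadget starts at the position just before $w(\ell)$, where $\ell$ is its false literal.
- A choice gadget starts at $h_i$, where the $i$-th member of its quadruple consists of true literals.

Lay out each gadget on $[0,64]$ in cyclic order from its starting position, and run all jobs of a class at the resulting time. To assign machines, cut the gadget's part of $\sigma$ before every occurrence of the starting position, and give each piece its own machine. There are at most $W+1$ pieces, and each is in processing order. So the encoding of this schedule is $\sigma$.

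The classes $c_1,c_2,c_3$ of a delay gadget run consecutively, as required. The other relevant nominal times are as follows.

| | $a(\ell)$ ends | $d(\ell)$ ends | $c_2(\ell)$ runs | $w(\ell)$ starts |
|---|---|---|---|---|
| $\ell$ true | $2$ | $59$ | $[60,61]$ | $62$ |
| $\ell$ false | $18$ | $11$ | $[12,13]$ | $30$ |

In a choice gadget, the class $b_i$ of the chosen member starts at nominal time $3$, and the other three start at $19$ or later. Every constraint between different gadgets thus has nominal slack at least $1$, so it holds for the actual lengths. The schedule is feasible and has makespan $64$, which is optimal.

**If makespan $64$ is achieved, then $\Phi$ is satisfiable.** Call a class *early* if all its jobs complete by time $12.5$.

On a full literal machine, the later of the $a$-job and the $d$-job completes at time $13$ or later. By (∗), at most $2\nu$ of the $4\nu$ classes $a(\ell)$ and $d(\ell)$ are early.

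On a full variable machine, the earlier of the jobs at positions $w$ and $w'$ starts by time $|u|+|u'|<60.5$. By (∗), there are at least $\nu$ literals $\ell$ for which some job of $w(\ell)$ starts before $60.5$. We claim that $d(\ell)$ is early for each of them.

Take a job $j$ of $c_2(\ell)$ on a full machine. It completes before $60.5$. Suppose that the $z$-job of this machine runs before $j$. Then so does its $c_1$-job. Otherwise the $c_1$-job would complete at time $64-|c_3|$ or later, leaving no room for its two successive classes of successors. But then $j$ completes at time $64-|c_3|>60.5$ or later, a contradiction.

So the $z$-job runs after $j$. The $c_3$-job of the machine cannot run before $j$ either. It would then start by time $|c_1|$, whereas its predecessors need time $|c_1|+|c_2|$. Hence $j$ starts by time $|c_1|<12.5$. Since $d(\ell)\to c_2(\ell)$, the claim follows.

Consequently, the set $A=\{\ell:a(\ell)\text{ is early}\}$ has at most $\nu$ elements. On a full choice machine, the first of the four $b$-jobs starts by time $|h_1|+\dots+|h_4|<12.5$. By (∗), at least $Q$ classes $b_i$ have a job that starts before $12.5$, and the corresponding members are all contained in $A$. By Lemma 7, $\Phi$ is satisfiable.

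**Scaling.** Multiply all lengths by $10^{48}$ and set $T=64\cdot10^{48}$. The lengths are now integers. A schedule of makespan less than $T+1$ therefore becomes one of makespan at most $T$ when every job is started as early as possible. ∎

## 5 Perturbed order-based predictions: A fixed number of machines

For fixed $m$, the separators can be enumerated, so only displacement can cause hardness. We show that swaps of adjacent jobs suffice on three machines, while two machines tolerate logarithmic displacement.

### 5.1 Three or more machines

**Theorem 8.** *For every fixed $m\ge3$, the problem $Pm\mid\mathrm{prec}\mid C_{\max}$ with a $1$-perturbed order-based encoding is weakly NP-hard, even if the machine assignment of the encoded schedule is also given.*

*Proof.* We reduce from Partition. Let $a_1,\dots,a_t$ be positive integers with sum $B$, and write $a(S)=\sum_{i\in S}a_i$.

**Construction.** For each $i$, create jobs $u_i,v_i$ of length $6B-a_i$ and jobs $u'_i,v'_i,x_i,y_i$ of length $3B$. Impose the two chains
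$$u_1\to u'_1\to\dots\to u_t\to u'_t,\qquad v_1\to v'_1\to\dots\to v_t\to v'_t,$$
and the constraints
$$u'_{i-1}\to x_i\to v'_i,\qquad v'_{i-1}\to y_i\to u'_i.$$
We regard $u'_0$ and $v'_0$ as completed at time $0$. Let $s_i=\sum_{j<i}(9B-a_j)$, and let $D=s_{t+1}$ be the length of each chain. Add $m-3$ unconstrained jobs of length $D$.

The ordering $\sigma$ lists $x_1,y_1,\dots,x_t,y_t$, then the $u$-chain, then the $v$-chain, and then the extra jobs. We show that the optimum is
$$D+\min_S\max\{a(S),B-a(S)\},\tag{4}$$
and that $\sigma$ is always a $1$-perturbed encoding of an optimal schedule.

**Every set $S$ gives a schedule.** Put all $x_i$ and $y_i$ on machine $1$, the chains on machines $2$ and $3$, and each extra job on its own machine. Let $\alpha_i$ and $\beta_i$ be the sums of the $a_j$ with $j<i$ inside and outside $S$, respectively. Start $u_i$ at $s_i+\alpha_i$ and $v_i$ at $s_i+\beta_i$. Let $u'_i$ complete at $s_{i+1}+\alpha_{i+1}$ and $v'_i$ at $s_{i+1}+\beta_{i+1}$.

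If $i\in S$, run $x_i$ and then $y_i$ from time $s_i+\alpha_i$. Then $y_i$ completes exactly when $u'_i$ starts, and before $s_{i+1}$. The switch from $x_i$ to $y_i$ occurs in $[s_i+3B,s_i+4B]$, which is after $v'_{i-1}$ completes and before $v'_i$ starts. If $i\notin S$, run $y_i$ and then $x_i$ from time $s_i+\beta_i$; the check is symmetric.

The makespan is $D+\max\{a(S),B-a(S)\}$. The encoding differs from $\sigma$ only by swaps of pairs $x_i,y_i$, and the machine assignment does not depend on $S$.

**Every short schedule gives a set $S$.** Consider a schedule of makespan at most $D+B$. Every job of the two chains starts at most $B$ later than its earliest time in the chain. Thus $u_i$, $v_i$ and all extra jobs run throughout $[s_i+B,s_i+5B]$, leaving one free machine.

Both $x_i$ and $y_i$ lie within $[s_i,s_i+7B]$. If they overlapped, the overlap would begin by $s_i+4B$ and end no earlier than $s_i+3B$. It would then meet the interior of $[s_i+B,s_i+5B]$, which is impossible.

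Let $S$ be the set of indices $i$ for which $x_i$ runs before $y_i$. For $i\in S$, both jobs run between $u'_{i-1}$ and $u'_i$, so this gap has length at least $6B$ rather than $6B-a_i$. Hence $u'_t$ completes no earlier than $D+a(S)$. Symmetrically, $v'_t$ completes no earlier than $D+B-a(S)$.

This proves (4). The optimum equals $D+B/2$ exactly when the Partition instance has a solution. ∎

### 5.2 Two machines

On two machines, a waiting job can only be waiting for the other machine. The end of a wait therefore synchronizes the two machines, and we need not store absolute times. The same idea underlies the shortest-path algorithm for job shops with two jobs [13].

**Theorem 9.** *Given a $k$-perturbed order-based encoding, an optimal schedule with precedence constraints on two identical or unrelated machines can be found in $2^{O(k)}n^{O(1)}$ arithmetic operations.*

*Proof.* As in [1], let $\mathcal P$ be the family of job sets $P$ that contain the first $|P|-k$ jobs of $\sigma$ and no job beyond position $|P|+k$. It has at most $(n+1)4^k$ members and contains every prefix of $\sigma^*$. We try each $S\in\mathcal P$ as the job set of machine $1$. The candidate prefixes on the two machines are then
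$$\mathcal P_1=\{P\in\mathcal P:P\subseteq S\},\qquad\mathcal P_2=\{P\setminus S:P\in\mathcal P,\ P\supseteq S\}.$$

**Blocks.** Take the hidden optimal schedule, keep its machine sequences, and start every job as early as possible. Cut it into *blocks* at all times that are not in the interior of any job's execution. A job that follows idle time on its machine starts when the other machine completes a job, and hence starts at a cut. So within a block, each machine works without interruption from the start of the block and then stays idle. The length of the block is the larger of its two loads.

**The dynamic program.** For each machine $i$, a state records three items:

- the set $Q_i\in\mathcal P_i$ of jobs in earlier blocks;
- the set $P_i\in\mathcal P_i$ of all jobs placed so far;
- the last job $j_i$ placed in the current block, if there is one.

Let $t_i$ be the load of $P_i\setminus Q_i$, which is determined by the state. There are two kinds of moves.

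The first appends a new job $j$ to machine $i$ at time $t_i$ within the block, at cost $0$. It requires that $P_i\cup\{j\}\in\mathcal P_i$ and that all predecessors of $j$ have been placed. If $j_{3-i}$ exists, it must have started by time $t_i$. If it is a predecessor of $j$, it must also have completed by then.

The second move closes the block, at cost $\max\{t_1,t_2\}$. It sets $Q_i=P_i$ for both machines and clears $j_1$ and $j_2$.

Every path from the empty state to the state in which all jobs lie in closed blocks describes a feasible schedule whose makespan is the cost of the path. Indeed, when $j$ is appended, every placed job other than $j_{3-i}$ has completed by the time $j$ starts. Conversely, for the correct $S$, listing the jobs of each block of the optimal schedule by starting time gives such a path. There are $2^{O(k)}n^{O(1)}$ states, so a shortest-path computation finds an optimal schedule within the stated bound. ∎

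Combining Theorems 8 and 9 with the enumeration of separators from Section 2, and noting that one machine is trivial, we obtain a dichotomy.

**Corollary 10.** *Assume P ≠ NP, and fix $m$ and $k$. An optimal schedule for $Pm\mid\mathrm{prec}\mid C_{\max}$ can be recovered in polynomial time from a $k$-perturbed order-based encoding if and only if $m\le2$ or $k=0$.*

## 6 Conclusion

Under precedence constraints, an order-based prediction can fail for two separate reasons. With a fixed number of machines the obstacle is noise, and it appears at three machines and displacement one. With an unbounded number of machines, the encoding itself omits too much. Unless P = NP, no improvement in accuracy yields a PTAS on identical machines or a constant ratio on unrelated ones.

We do not give matching approximation algorithms for exact encodings. On unrelated machines, it remains open whether they allow ratio $O(\log n)$. On identical machines, our lower bound is barely above $1$, and it would be interesting to know whether they allow a ratio bounded away from $2$. Our delay gadget uses a long non-preemptive job, so the case of unit jobs on identical machines with $k=0$ also remains open.

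## References

1. E. Bampis, B. Escoffier, D. Fotakis, G. Mitropoulos, M. Xefteris. What to predict for efficient scheduling on parallel machines. arXiv:2611.13980, 2026.
2. E. Bampis, B. Escoffier, D. Fotakis, P. Patsilinakos, M. Xefteris. Polynomial time learning-augmented algorithms for NP-hard permutation problems. ICML, 2025.
3. M. Braverman, E. Mossel. Noisy sorting without resampling. SODA, 2008.
4. K. Baba, E. Bampis, G. Mitropoulos. Learning-augmented approximation for unrelated-machines makespan scheduling. arXiv:2606.13133, 2026.
5. M. Xefteris. From estimates to schedules: Learning-augmented restricted assignment. arXiv:2606.08377, 2026.
6. B. Schieber, H. Shachnai, T. Tamir. Trusted advice for scheduling on unrelated machines. arXiv:2611.29883, 2026.
7. U. Feige, C. Scheideler. Improved bounds for acyclic job shop scheduling. *Combinatorica* 22, 2002.
8. M. Mastrolilli, O. Svensson. Hardness of approximating flow and job shop scheduling problems. *Journal of the ACM* 58, 2011.
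9. J. Ma, M. Hu, Y. Chen, G. Lin, A. Zhang. Asymptotically tight approximability bounds for flow-shop scheduling and a 4/3 lower bound for open-shop scheduling. arXiv:2612.46012.
10. V. Guruswami, X. Ren, S. Tang. Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590, 2026.
11. R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45, 1966.
12. J. K. Lenstra, A. H. G. Rinnooy Kan. Complexity of scheduling under precedence constraints. *Operations Research* 26, 1978.
13. P. Brucker. An efficient algorithm for the job-shop problem with two jobs. *Computing* 40, 1988.
14. Yu. N. Sotskov, N. V. Shakhlevich. NP-hardness of shop-scheduling problems with three jobs. *Discrete Applied Mathematics* 59, 1995.
15. S. Khot. Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. FOCS, 2001.
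16. N. Alon, U. Feige, A. Wigderson, D. Zuckerman. Derandomized graph products. *Computational Complexity* 5, 1995.
17. N. Alon. Explicit expanders of every degree and size. *Combinatorica* 41, 2021.

## Appendix A: Proof of Lemma 4

We amplify the following result with the derandomized graph product of Alon, Feige, Wigderson and Zuckerman [16].

**Theorem 11 (Khot [15], in the form used in [8]).** *For every sufficiently large constant $q$, it is NP-hard to distinguish $q$-colorable graphs from graphs in which every independent set contains at most a fraction $\delta=q^{-(\log q)/25}$ of the vertices.*

*Proof of Lemma 4.* Choose $q$ so large that $q\le(2\delta)^{-\varepsilon}$. Let $G_0$ be the graph that Theorem 11 produces from $\Phi$, and let $N_0$ be its number of vertices. We may assume that $G_0$ has no isolated vertices, since deleting them does not increase $\alpha(G_0)/N_0$. By taking disjoint copies, we may also assume that $N_0$ is large.

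For a suitable constant $\Delta$, one can construct in polynomial time a $\Delta$-regular graph $H$ on the same vertices whose random-walk matrix $M$ has all nontrivial eigenvalues in $[-\delta,\delta]$ [17]. Let $s$ be the least integer with $(2\delta)^s\le1/(4C)$.

The vertices of $G$ are the walks $(x_1,\dots,x_s)$ in $H$. Two walks are adjacent if their $i$-th vertices are adjacent in $G_0$ for some $i$. Since $s=O(\log C)$, the graph has $N_0\Delta^{s-1}=N^{O(1)}$ vertices. None of them is isolated.

If $G_0$ is $q$-colorable, we color each walk by its sequence of colors. This is a proper coloring with $K=q^s$ colors, and the minimality of $s$ gives
$$K\le q\,(2\delta)^{-\varepsilon(s-1)}\le q(4C)^\varepsilon.$$

Now suppose that $\alpha(G_0)\le\delta N_0$, and take an independent set of $G$. The $i$-th vertices of its walks form an independent set $A_i$ of $G_0$, so $|A_i|\le\delta N_0$. Let $\Pi_i$ be the coordinate projection onto $A_i$. The matrix $M$ is the sum of the averaging matrix and a matrix of norm at most $\delta$. Therefore
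$$\|\Pi_iM\Pi_{i+1}\|\le\frac{\sqrt{|A_i||A_{i+1}|}}{N_0}+\delta\le2\delta.$$
The fraction of walks with $x_i\in A_i$ for all $i$ is thus
$$\frac1{N_0}\,\mathbf 1_{A_1}^{\top}(\Pi_1M\Pi_2)\cdots(\Pi_{s-1}M\Pi_s)\,\mathbf 1_{A_s}\le\delta(2\delta)^{s-1}\le\frac1{4C}.$$
Hence $\alpha(G)\le|V|/(4C)$. ∎
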